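# The Second-Order Sample Complexity of Finding an ε-Optimal Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon$-optimal arm among $n$ can be found with probability $1-\delta$ in $O(n)$ pulls. We determine the least possible number of pulls to second order in $n$, uniformly in $\delta\le1/2$. For $\sigma$-sub-Gaussian rewards, $\epsilon\le\sigma/\sqrt n$ and $L=\ln(1/\delta)$, it is
$$\frac{2\sigma^2L}{\epsilon^2}\left[\,n+2\sqrt n\,\ln^+\frac{\min(L,n)}{\sqrt n}+O\big(\sqrt{n\ln n}\big)\right].$$
The second term has phase transitions at $L=\sqrt n$ and $L=n$. For each fixed $n$ we also give close explicit bounds on the constant as $\delta\to0$. In that limit uniform sampling is optimal for $n\le5$ and suboptimal for $n\ge9$.

## 1 INTRODUCTION

A learner facing several unknown alternatives must decide how long to experiment before committing to one. The multi-arm bandit is the basic model of this decision, both in reinforcement learning and in simulation.

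There are $n\ge2$ arms. Each pull of arm $i$ gives an independent copy of a reward $R_i$ with mean $\mu_i$, where $Ee^{a(R_i-\mu_i)}\le e^{a^2\sigma^2/2}$ for all real $a$. Rewards in $[0,1]$ satisfy this with $\sigma=1/2$. Let $\mu^*=\max_i\mu_i$. Arm $j$ is $\epsilon$-optimal if $\mu_j>\mu^*-\epsilon$, and *bad* otherwise.

Let $l^*$ be the least $l$ for which some algorithm, making at most $l$ pulls on every run, returns a bad arm with probability at most $\delta$ on every instance. Write
$$L=\ln\frac1\delta,\qquad l^*=\kappa\cdot\frac{2\sigma^2L}{\epsilon^2}.$$

Much of bandit theory concerns regret [Lai & Robbins, 1985]. For the objective above, Median Elimination gives $\kappa=O(n)$ [Even-Dar et al., 2006], and [Mannor & Tsitsiklis, 2004] proved $\kappa=\Omega(n)$. [Narayanan & Ravindran, 2012] state an $O(n)$ sample complexity for a rule based on fractional moments, and this is the guarantee we sharpen. We do not use their finer formula (7), whose growth $L^{2/n}$ conflicts with that lower bound when $n\ge3$.

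The closest work is [Hassidim et al., 2020]. They reach $\kappa\sim n$ when $\delta\ge1/n$, and $4n$ without that restriction, with a lower bound of $n$ for elimination algorithms. Uniform sampling [Bechhofer, 1954] gives $2n$ as $\delta\to0$, and [Zhao et al., 2023] attain the optimal order without knowing $\epsilon$. The *expected* number of pulls as $\delta\to0$ was determined by [Degenne & Koolen, 2019; Garivier & Kaufmann, 2021]. For Gaussian arms it is at most $(1+\sqrt{n-1})^2$ in the units of $\kappa$. To our knowledge, the term after $n$ in $\kappa$ has not been identified before.

**Theorem 1.** *Let $\Phi=\ln^+(\min(L,n)/\sqrt n)$, where $\ln^+=\max(\ln,0)$. There is an absolute constant $C$ such that, for all $n\ge2$, $\delta\le1/2$ and $\epsilon\le\sigma/\sqrt n$,*
$$\big|\kappa-n-2\sqrt n\,\Phi\big|\le C\sqrt{n\ln n}.$$

For the second result put $q=\sqrt{n-1}$ and $H_r=1+\sum_{k=3}^r(k(k-1))^{-1/2}$. For $n\ge8$ let $r_n$ be the largest integer $r$ with $r^2+r-1\le n$. For $n\le7$ let $r_n=1$. Define
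$$U_n=\begin{cases}\sqrt{2n},&n\le7,\\ \sqrt{(n-r_n)(1+1/r_n)}+H_{r_n},&n\ge8,\end{cases}\qquad
V_n=\begin{cases}\sqrt{2n},&n\le5,\\ \sqrt{\frac{n}{q(q+2)}}\left(q+2+\ln\frac q2\right),&n\ge6.\end{cases}$$

**Theorem 2.** *For all $n\ge2$, $\delta\le1/2$ and $\epsilon>0$, with $C_n$ depending only on $n$,*
$$V_n^2-\frac{C_n}{\sqrt L}\ \le\ \kappa\ \le\ U_n^2\Big(1+\frac{r_n\ln n}{L}\Big)+\frac{n\epsilon^2}{2\sigma^2L}.$$
*For large $n$, both $U_n$ and $V_n$ exceed $\sqrt n+\frac12\ln n$ by an amount in $[0.306,\,0.313]$.*

Both lower bounds apply to all adaptive algorithms. They hold already for Gaussian arms, and for Bernoulli arms (with $\sigma=1/2$) in the limit $\epsilon\to0$.

Section 2 motivates the algorithms and Section 3 bounds their error. Section 4 counts their pulls and proves the lower bounds. Section 5 tabulates the constants, and Section 6 concludes.

## 2 PROPOSED ALGORITHMS & MOTIVATION

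Divide all rewards by $\epsilon$, so that an arm is bad when its mean is at most $\mu^*-1$. Let each pull take *time* $\Delta=\epsilon^2/\sigma^2$. A total time $T$ then corresponds to $\kappa=T/(2L)$. Prescribed times are rounded up to multiples of $\Delta$.

Let $m_i(t)$ be the empirical mean of arm $i$ after it has been sampled for time $t$. Put $W_i(t)=t(m_i(t)-\mu_i)$, with $W_i(0)=0$. For a set $A$ of arms, $m_A$ and $\mu_A$ denote averages over $A$. For a distribution $w$ on arms, $\mu_w=\sum_iw_i\mu_i$. Fix a best arm and call it $*$.

Suppose all arms look alike. Time about $2L$ on each rules out a mean one unit above the common level. One must still find an arm that is not *below* that level, since a deficit $d$ in the returned arm costs about $2nd$ in $\kappa$. This search produces the second-order term.

For the search we use Successive Rejects [Audibert et al., 2010] on $r\ge2$ arms, with the schedule
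$$t_2=\frac s2,\qquad t_k=\frac{s}{\sqrt{k(k-1)}}\quad(3\le k\le r).\tag{1}$$
Other schedules, designed for finding the exact best arm, appear in [Imbens et al., 2025; Khair & Komiyama, 2026]. Schedule (1) satisfies
$$2t_2+\sum_{k=3}^rt_k=sH_r,\qquad \sum_{k=2}^r\frac1{k(k-1)t_k}=\frac{H_r}s.\tag{2}$$

---
**Algorithm 1** Cut and Reject

DEFINE: $r=r_n$ and $s=2U_n(L+r\ln n)$. Let $t_0=s\sqrt{(1+1/r)/(n-r)}$ if $r\ge2$, and $t_0=s\sqrt{2/n}$ if $r=1$.

1. Sample every arm for time $t_0$. Let $A_r$ be the $r$ arms of largest empirical mean.
2. For $k=r,\dots,2$, bring each arm of $A_k$ to total time $t_k$. Drop the empirically worst arm to get $A_{k-1}$.
3. Return the arm in $A_1$.
---

The choice of $r_n$ ensures $t_0\le t_r\le\dots\le t_2$.

Algorithm 1 suffices for Theorem 1 when $L>n\ln n$. For smaller $L$ the union bound in its analysis is too costly, and the early rejection rounds can be replaced by something cheaper. The replacement tries many sample sizes at once, as the brackets of [Katz-Samuels & Jamieson, 2020] do.

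---
**Algorithm 2** Draw$(w,\gamma,K)$

1. Draw arms $a_1,\dots,a_K$ independently from $w$. Put $b=64\gamma$.
2. Sample $a_k$ afresh for time $b^2/k$. Its score is its empirical mean minus $6k/b$.
3. Return the draw with the largest score.
---

The next algorithm is used for large $n$, with $\ln2\le L\le n\ln n$ and $\Delta\le1/n$.

---
**Algorithm 3** Screen, Select and Compare

DEFINE: $h=L+10/n$, $\Lambda=L+\ln n$, and $\lambda>2h$ by $(\lambda-2h)^2=24\lambda\ln n$. Put
$$K=\lceil8\lambda\rceil,\qquad r=\Big\lceil L\sqrt{(\ln n)/n}\Big\rceil,\qquad d'=5\sqrt{(\ln n)/n}.$$
Let $d=0$ if $r=1$, and $d=H_r/(2\sqrt n)+2r/\lambda$ otherwise.

1. *Screen.* Pull each arm once. For a further time $T'=nh/(\frac12-d-d')$, pull an arm of largest index $m_i(N_i)+h/N_i$, where $N_i$ is its time so far. At the end put $w_i=(N_i-\Delta)/T'$.
2. *Select.* If $r=1$, the candidate is Draw$(w,\lambda,K)$. Otherwise:
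   - Form $A_r$ from $r$ independent calls of Draw$(w,2\lambda/r,K)$. Treat repeats as distinct arms, and use fresh samples from now on.
   - For $k=r,\dots,2$, bring each arm of $A_k$ to time $t_k$, using (1) with $s=\lambda\sqrt n$. Choose $A_{k-1}$ among the $(k-1)$-subsets $A\subset A_k$ with probability proportional to $e^{\lambda m_A(t_k)}$.
   - The candidate is the arm in $A_1$.
3. *Compare.* Sample the candidate and the last arm pulled in Step 1 afresh, for time $16\Lambda$ each. Return the latter if its empirical mean is larger by more than $1/2$. Otherwise return the candidate.
---

## 3 OPTIMALITY

### 3.1 CHERNOFF–HOEFFDING BOUNDS

Say that $Z$ has *proxy* $v$ if $Ee^{a(Z-EZ)}\le e^{a^2v/2}$ for all $a$. Each tail beyond distance $x$ from the mean then has probability at most $e^{-x^2/(2v)}$. By independence, a fixed linear combination of rewards has as a proxy the variance it would have for Gaussian arms. In particular $m_i(t)$ has proxy $1/t$.

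For adaptive sampling, let $\zeta_p$ be $\Delta$ times the centred reward of the $p$-th pull. For bounded coefficients $a_p$ chosen before each pull, successive conditioning gives
$$E\exp\sum_p\big(a_p\zeta_p-\Delta a_p^2/2\big)\le1.\tag{3}$$

**Lemma 1.** *Fix a chain $A_k\supset\dots\supset A_1$ with $|A_j|=j$, and let*
$$G=\sum_{j=2}^k\big(m_{A_{j-1}}(t_j)-m_{A_j}(t_j)\big),\qquad v_k=\sum_{j=2}^k\frac1{j(j-1)t_j}.$$
*Then $G$ has mean $\mu_{A_1}-\mu_{A_k}$ and proxy $v_k$. If $*\notin A_k$, then $G+m_{A_k}(t)-m_*(t)$ has mean $\mu_{A_1}-\mu^*$ and proxy $v_k+(1+1/k)/t$.*

*Proof.* The means telescope. For Gaussian arms and $A\subseteq B$,
$$\mathrm{Cov}(m_A(t),m_B(t'))=\frac1{|B|\max(t,t')}.$$
So the $j$-th summand has variance $1/(j(j-1)t_j)$ and is uncorrelated with $m_B(t')$ for every $B\supseteq A_j$. The variances therefore add. ∎

### 3.2 ε-OPTIMALITY OF ALGORITHM 1

If the output is bad, then $*$ was dropped at some time $t$, leaving a set $A_k$. Either $k=r$ and $t=t_0$, or $k<r$ and $t=t_{k+1}$. For the realised chain, $m_{A_k}(t)\ge m_*(t)$ and every summand of $G$ is nonnegative.

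For a fixed chain ending in a bad arm, the second statistic in Lemma 1 has mean at most $-1$. Since $1/k-1/r=\sum_{j=k+1}^r1/(j(j-1))$, its proxy is at most
$$v_r+\frac{1+1/r}{t_0}\le\frac{U_n}s.$$
There are at most $\sum_{k=1}^r(n-1)^k\le n^r$ chains. The error probability is thus at most $n^re^{-s/(2U_n)}=\delta$.

### 3.3 THE SELECTION STEP

The next bound has no constant in front of the exponential. This is needed when $\delta$ is fixed.

**Lemma 2.** *For every real $\theta$, the output $a$ of* Draw$(w,\gamma,K)$ *satisfies*
$$P(\mu_a\le\theta)\le\exp\Big(-\sum_iw_i\min\{\gamma(\mu_i-\theta)_+,\,K/4\}\Big).$$

*Proof.* Put $z_k=b(\mu_{a_k}-\theta)$ and $g=E\min\{(z_1)_+/16,K\}$. The claim is that failure has probability at most $e^{-g/4}$. After subtracting $\theta$ and multiplying by $b$, the scores are $z_k+e_k-6k$. Given the draws, the $e_k$ are independent and centred, and $e_k$ has proxy $k$.

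*Case $g\le2$.* We have $\sum_{k\le K}P(z_k>16(k-1))\ge g$. So with probability at least $1-e^{-g}$, some $k$ has $z_k>16(k-1)$.

Given the draws, all $|e_j|<2j$ with probability at least $1-2\sum_{j\ge1}e^{-2j}>2/3$. On that event every draw $j$ with $z_j\le0$ scores below $-4j$. Draw $k$ scores above $-8$ if $k=1$, and above $0$ if $k\ge2$. In both cases it beats every such $j$. Success therefore has probability at least $\frac23(1-e^{-g})\ge g/4$, which suffices.

*Case $g>2$.* Draw $k$ scores above $g$ if $z_k>g+16k$ and $e_k>-2k$. These events are independent, and their probabilities sum to at least $0.86(15g/16-1)$. So the probability that none occurs is at most $2.4e^{-0.8g}$.

Some draw with $z_k\le0$ scores at least $g$ with probability at most
$$\sum_ke^{-(g+6k)^2/(2k)}\le e^{-6g}\sum_{k\ge1}e^{-18k}.$$
The total is at most $3e^{-0.8g}\le e^{-g/4}$. ∎

**Lemma 3.** *Given Step 1 of Algorithm 3, the candidate is bad with probability at most $e^{-\lambda(x-d)_+}$, where $x=\mu_w-\mu^*+1$.*

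*Proof.* We may assume $0<x\le1$. For $r=1$, apply Lemma 2 with $\theta=\mu^*-1$. The cap $K/4$ is inactive, and the claim follows.

Let $r\ge2$ and $\gamma=2\lambda/r$. Let $D=\mu_w-\mu_a$ be the deficit of one call of Draw. For $0\le y\le r/2$ we have $\gamma(1+y)\le2\lambda\le K/4$. Lemma 2 with $\theta=\mu_w-y$ then gives $P(D\ge y)\le e^{-\gamma y}$. Hence
$$P(D>r/2)\le e^{-\lambda},\qquad Ee^{(\lambda/r)\min(D,\,r/2)}\le2.$$

Now condition on $A_r$. By convexity, the normalising sum in round $k$ is at least $ke^{\lambda m_{A_k}(t_k)}$. Given the full table of fresh rewards, each of the $r!$ chains is therefore chosen with probability at most $e^{\lambda G}/r!$. Lemma 1 and (2) give
$$E\big[e^{\lambda(\mu_{A_r}-\mu_{A_1})}\mid A_r\big]\le\frac1{r!}\sum_{\text{chains}}Ee^{\lambda(G-EG)}\le e^{\lambda H_r/(2\sqrt n)}.$$

The candidate is bad exactly when the average of the $r$ deficits, plus $\mu_{A_r}-\mu_{A_1}$, is at least $x$. By Markov's inequality this has probability at most
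$$re^{-\lambda}+2^re^{\lambda H_r/(2\sqrt n)-\lambda x}\le e^{-\lambda(x-d)}.\qquad∎$$

### 3.4 ε-OPTIMALITY OF ALGORITHM 3

We follow the running minimum of the index, as in the boundary-crossing analysis of greedy sampling in [Li et al., 2024]. Let $N_i$ be the times at the end of Step 1. Let $\ell$ be the smallest index at which a pull was made after the initial round.

After each such pull, all other arms have index at most the running minimum. This follows by induction. If the same arm is pulled again, the others lie below both its index and the old minimum. If a different arm is pulled, its index is both the largest index and the new minimum. So if $*$ is not the last arm pulled,
$$\ell-\mu^*+\tfrac12\ \ge\ Y:=\frac{W_*(N_*)+h}{N_*}+\frac12.\tag{4}$$

Considering the index of arm $i$ just before its final pull gives
$$\mu_i(N_i-\Delta)+W_i(N_i-\Delta)+h\ge\ell(N_i-\Delta),$$
which also holds when $N_i=\Delta$. Summing over $i$,
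$$\mu_w\ge\ell-\frac{nh+\xi}{T'},\qquad \xi=\sum_iW_i(N_i-\Delta).\tag{5}$$

Put $T_1=T'+n\Delta$. For large $n$ we have $2nL\le T'\le T_1\le3nL$. The variable $\xi$ is the sum of all $\zeta_p$ in Step 1, less $n$ of them. Apply (3) to the full sum and to each of the at most $(T_1/\Delta)^n$ sets of $n$ pull positions. With probability at least $1-2e^{-\Lambda}$,
$$\xi\le\sqrt{2T_1\Lambda}+\sqrt{2n\Delta\big(n\ln(T_1/\Delta)+\Lambda\big)}\le d'T'.$$
The last step uses $\Lambda\le2L\ln n$, $\Lambda\le2n\ln n$ and $\Delta\ln(T_1/\Delta)\le4(\ln n)/n$. On this event, (4) and (5) give $x-d\ge Y$ whenever $*$ is not last.

Step 3 estimates the difference of the two means with error below $1/2$, except with probability $2e^{-\Lambda}$. When it does, a bad output implies that the candidate is bad and that $*$ is not last. By Lemma 3,
$$P(\text{error})\le Ee^{-\lambda Y_+}+4\delta/n.\tag{6}$$

#### 3.4.1 Case $N_*\le\lambda$

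Here $e^{-\lambda Y_+}\le e^{-N_*Y}=e^{-h}e^{-W_*(N_*)-N_*/2}$. By (3), this case contributes at most $e^{-h}$ to the expectation in (6).

#### 3.4.2 Case $N_*>\lambda$

Put $\rho=\frac12+h/\lambda<1$. For $z\in[0,\frac12]$ let $y=1-2z$. The event $Y\le z$ means $W_*(N_*)\le-h-N_*y/2$. Apply (3) with coefficient $-\rho y$ on the pulls of $*$ and $0$ elsewhere:
$$e^{-\lambda z}P(Y\le z,\ N_*>\lambda)\le\exp\Big(-\frac{\lambda(1-y)}2-\rho yh-\frac{\lambda y^2\rho(1-\rho)}2\Big).$$
The negated exponent is convex in $y$, with derivative $-\lambda(1-\rho)/2<0$ at $y=1$. Its minimum on $[0,1]$ is therefore its value at $1$, namely
$$\frac{\lambda\rho^2}2=h+\frac{(\lambda-2h)^2}{8\lambda}=h+3\ln n.$$
Since $e^{-\lambda Y_+}=\int_0^\infty\lambda e^{-\lambda z}\mathbf 1\{Y\le z\}\,dz$, this case contributes at most
$$\frac\lambda2e^{-\lambda\rho^2/2}+e^{-\lambda/2}\le\Big(\frac\lambda2+1\Big)\frac{e^{-h}}{n^3}\le\frac{e^{-h}}n.$$

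Adding the two cases in (6), the error is at most $\delta\big[e^{-10/n}(1+1/n)+4/n\big]\le\delta$.

## 4 SAMPLE COMPLEXITY

### 4.1 UPPER BOUNDS

By (2), Algorithm 1 takes time at most $sU_n+n\Delta$. This is the upper bound of Theorem 2.

With $x=(k(k-1))^{-1/2}$ we have $\ln\frac k{k-1}=2\,\mathrm{arsinh}(x/2)\in[x-x^3/24,\,x]$. Summing over $k\ge3$ gives
$$0\le H_r-1-\ln(r/2)<0.006.$$
Also $r_n=\sqrt n+O(1)$, so $(n-r_n)(1+1/r_n)=n+O(1)$. Thus $U_n$ exceeds $\sqrt n+\frac12\ln n+1-\ln2$ by between $o(1)$ and $0.006+o(1)$. Direct expansion shows that $V_n$ differs from the same quantity by $o(1)$. This proves the last sentence of Theorem 2.

For Theorem 1 we may take $n$ large, since Theorem 2 covers bounded $n$. If $L>n\ln n$, Theorem 2 gives $\kappa\le n+\sqrt n\ln n+O(\sqrt n)$, as required.

Otherwise use Algorithm 3, and write $\mathcal E=L\sqrt{n\ln n}$. Step 1 takes time $2nL+4nLd+O(\mathcal E)$, and Step 3 takes $O(\mathcal E)$. One call of Draw takes time at most $(64\gamma)^2(1+\ln K)+K\Delta$. Note that $\lambda=2L+O(\sqrt{L\ln n}+\ln n)$.

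If $r=1$, then $L\le\sqrt{n/\ln n}$ and $d=\Phi=0$. Step 2 takes time $O(\lambda^2\ln n)=O(\mathcal E)$.

If $r\ge2$, then $\lambda=2L(1+O(n^{-1/5}))$, and the remaining costs are as follows.

- The calls of Draw take time $O(\lambda^2(\ln n)/r)+rK\Delta=O(\mathcal E)$.
- The rejection rounds take at most $\lambda\sqrt nH_r+r\Delta=2L\sqrt nH_r+O(\mathcal E)$.
- The extra screening time is $4nLd=2L\sqrt nH_r+O(\mathcal E)$.

Here $H_r=\Phi+O(\ln\ln n)$. In both cases the total time is at most $2L(n+2\sqrt n\,\Phi)+O(\mathcal E)$. This is the upper bound of Theorem 1.

### 4.2 A CHANGE OF MEASURE

Consider Gaussian arms, and an algorithm with error at most $\delta$ that uses time exactly $T$ (add unused pulls if necessary). The arguments below allow any $\delta\le2/3$. Let $P_\nu$ be the law of a run when the means are $\nu$.

Given a function $f$, define a law $Q$ as follows. Rewards are independent Gaussians with the usual variance. The pull that takes an arm from time $t-\Delta$ to $t$ has as its mean the average of $f$ over that interval. From now on $W_k$ is the accumulated centred noise of arm $k$ under $Q$, $N_k$ is its final time, and $i$ is the output. Put
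$$J(\nu)=\frac12\sum_k\int_0^{N_k}(f(t)-\nu_k)^2dt.$$

**Lemma 4.** *Let $\pi$ be a probability distribution on a finite set of mean vectors. After each run choose from its support, possibly at random, a vector $\nu$ for which $i$ is bad. Then*
$$L\le E_Q\Big[J(\nu)-\sum_k\nu_kW_k(N_k)+\ln\frac1{\pi(\nu)}\Big].$$

*Proof.* We have
$$E_Q\Big[\pi(\nu)\frac{dP_\nu}{dQ}\Big]\le\sum_{\nu'}\pi(\nu')P_{\nu'}(\text{error})\le\delta.$$
Jensen's inequality gives $L\le E_Q[\ln(dQ/dP_\nu)-\ln\pi(\nu)]$. A pull of arm $k$ with $Q$-mean $\bar f_p$ adds $\Delta(\bar f_p-\nu_k)^2/2+(\bar f_p-\nu_k)\zeta_p$ to the log-likelihood ratio. By convexity the squared terms sum to at most $J(\nu)$. Finally, $\sum_p\bar f_p\zeta_p$ has mean zero. ∎

Our main choice of $f$ makes each empirical mean decay linearly in $\ln t$. This device comes from the infinite-armed lower bound of [Gong & Sellke, 2023], whose matching algorithm builds on [Grossman & Moshkovitz, 2016]. Time-varying changes of measure also appear in [Komiyama et al., 2022]. For $u,\tau>0$ let
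$$\psi(t)=-u\ln^+(t/\tau),\qquad f=(t\psi)'.$$
Differentiating in $N$ verifies that, for every real $c$,
$$\int_0^N(f-c)^2dt=u^2(N-\tau)_++N(\psi(N)-c)^2.\tag{7}$$

### 4.3 THE LOWER BOUND OF THEOREM 1

#### 4.3.1 Case $L<\sqrt n\ln^6n$

We use the standard comparison [Kaufmann et al., 2016]. Let all means be $0$, and let $p_j$ be the probability of returning $j$. Raising $\mu_j$ to $1$ makes every other output bad. The divergence between the two laws is $E[N_j]/2$, so data processing gives
$$E[N_j]/2\ge(1-p_j)L-\mathsf h(p_j),$$
where $\mathsf h$ is the binary entropy. Summing over $j$ and using concavity gives $T/2\ge(n-1)L-\ln n-1$. This suffices, because $\Phi\le6\ln\ln n$.

#### 4.3.2 Case $L\ge\sqrt n\ln^6n$

We may assume that $n$ is large and $T\le4nL$. Use (7) with
$$\tau=\max(16L,\,n\ln^6n),\qquad u=\frac{1-1/\ln n}{\sqrt n},\qquad\text{and put}\quad y=u\ln\frac{L\sqrt n}\tau.$$
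Then $\tau\le L\sqrt n$ and $0\le y\le(\ln n)/(2\sqrt n)$.

Let $p\le n/4$ be the number of arms with $N_k>\tau$, and let $X=\sum_k(N_k-\tau)_+$. Put $S=\{k\ne i:N_k\le\tau\}$, so that $|S|\ge n-1-p\ge n/2$. Choose $j$ uniformly from $S$, and set
$$\nu_j=1-y,\qquad \nu_i=\min(\psi(N_i),-y),\qquad \nu_k=\psi(N_k)\quad(k\ne i,j).$$
Round every coordinate up to a multiple of $1/n$. Arm $i$ remains bad, and $|\nu_k|\le(\ln n)/\sqrt n$ for $k\ne j$. We bound the three terms of Lemma 4.

*The weight.* Under $\pi$ let the coordinates be independent. Give mass $1-1/n$ to $0$, and mass $1/(2n^2)$ to each other multiple of $1/n$ in $[-1,1]$. At most $p+2$ coordinates of $\nu$ are nonzero, so
$$\ln(1/\pi(\nu))=O((p+1)\ln n).\tag{8}$$

*The term $J$.* Before rounding,
$$N_i(\psi(N_i)-\nu_i)^2\le u^2\max_{t\le L\sqrt n}t\ln^2\frac{L\sqrt n}t\le\frac L{\sqrt n}.$$
Rounding moves each coordinate by at most $1/n$, so (7) gives
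$$2J\le u^2X+(1-y)^2N_j+3N_j/n+O(L/\sqrt n).$$
The average of $N_j$ over $S$ is at most $A=(T-X-p\tau)/(n-1-p)$. Since $A\le2T/n\le\tau/2$, we have $(n-1)A\le T-X-p\tau/2$.

Put $c_0=(1-y)^2/(n-1)$. For large $n$, $c_0-u^2\ge1/(n\ln n)$. Averaging over $j$ therefore gives
$$E_j[2J]\le c_0T-\frac X{n\ln n}-\frac{p\tau}{3n}+O(L/\sqrt n).\tag{9}$$

*The noise.* Write $W_k$ for $W_k(N_k)$. The value $\nu_j\in[0,1]$ does not depend on which $j$ is chosen. So the average over $j$ of $-\sum_k\nu_kW_k$ is at most
$$\frac2n\Big|\sum_kW_k\Big|+\frac{2\ln n}{\sqrt n}\sum_{k\notin S}|W_k|.$$
The first part has expectation at most $2\sqrt T/n=O(L/\sqrt n)$.

For the second part, put $a=1/(\sqrt n\ln^3n)$ and $Z_k=a|W_k|-a^2N_k/2$. By (3), $Ee^{Z_k}\le2$. Also $Z_k\le2\ln n+n^{-2}e^{Z_k}$. There are at most $p+1$ arms outside $S$, with total time at most $X+(p+1)\tau$. Hence the second part has expectation at most
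$$E_Q\Big[\frac{X+(p+1)\tau}{n\ln^2n}+6(p+1)\ln^5n\Big].\tag{10}$$

Because $\tau/n\ge\ln^6n$, half of the negative terms in (9) absorbs all multiples of $X$ and $p$ in (8) and (10). What remains of (8) and (10) is $O(\tau/n)=O(L/\sqrt n)$. Lemma 4 now gives $L\le c_0T/2+O(L/\sqrt n)$. Therefore
$$\frac T{2L}\ge n+2ny-O(\sqrt n)\ge n+2\sqrt n\,\Phi-O(\sqrt n\ln\ln n).$$
This completes the proof of Theorem 1. ∎

### 4.4 THE LOWER BOUND OF THEOREM 2

It suffices to find $f$ and, for each run, a vector $\nu$ making $i$ bad, both bounded in terms of $n$, such that
$$J(\nu)\le T/(2V_n^2).\tag{11}$$
Indeed, round $\nu$ up to multiples of $1/\lceil T+1\rceil$ and take $\pi$ uniform on the bounded grid. Rounding changes $J$ by $O_n(1)$, and $E|W_k(N_k)|\le\sqrt T$. Lemma 4 then gives $L\le T/(2V_n^2)+O_n(1+\sqrt T)$, which implies the claim.

Let $\tau=T/n$, and let $j$ be a least sampled arm other than $i$. Put $M=N_i/\tau$, $B=N_j/\tau$ and $X=\sum_k(N_k/\tau-1)_+$. The total excess over $\tau$ equals the total shortfall. Hence:

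- if $B\le1$, then $X\le(1-M)_++q^2(1-B)$;
- if $B>1$, then $X=1-M\le1$ and $B\le1+X/q^2$.

#### 4.4.1 Case $n\le5$

Put $x=1-1/q\in[0,\frac12]$. Let $f=0$ up to time $\tau$, and $f=-x/2$ afterwards. Take $\nu_i=-\frac12$, $\nu_j=\frac12$, and all other means $0$.

If $B\le1$, then since $x^2\le(1-x)^2=1/q^2$,
$$8J/\tau\le\min(M,1)+B+X/q^2\le2.$$
If $B>1$, then
$$8J/\tau=M+1+x^2X+(1+2x)(B-1)\le2,$$
because $q^2x^2+1+2x=q^2+4-2q-2/q\le q^2$. Thus $J\le T/(4n)$, which is (11).

#### 4.4.2 Case $n\ge6$

Put $\beta=\sqrt{n/(q(q+2))}\le1$. Differentiation shows that
$$V_n=\beta\min_{z>0}\big(q+\sqrt{2q/z}+\ln z\big).\tag{12}$$
Taking $z=1$ gives $V_n\le\sqrt{2n}$.

Use (7) with $u=\beta/V_n$. Set $\nu_k=\psi(N_k)$ for $k\ne i,j$, and minimise $J$ subject to $\nu_j-\nu_i\ge1$. This moves $\nu_i$ and $\nu_j$ by $O_n(1)$ from $\psi(N_i)$ and $\psi(N_j)$, and gives
$$\frac{2V_n^2J}\tau=\beta^2X+\frac{(V_n-\beta\ln^+M+\beta\ln^+B)_+^2}{1/M+1/B}.$$
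We must show that this is at most $n$. If $M$ or $B$ is zero, the fraction is zero and the claim is clear.

If $B\le1$, then $n-\beta^2X\ge\beta^2(2q\min(M,1)+q^2B)$. Let $z=\max(M,1)$. By Cauchy–Schwarz and (12),
$$(n-\beta^2X)\Big(\frac1M+\frac1B\Big)\ge\beta^2\big(q+\sqrt{2q/z}\big)^2\ge(V_n-\beta\ln z)_+^2.$$

If $B>1$, then using $n\ge6$ and $X\le1$,
$$(n-\beta^2X)\Big(\frac1M+\frac1B\Big)\ge(n-X)(2+0.8X)\ge2n+2X\ge\Big(\sqrt{2n}+\frac X{q^2}\Big)^2\ge(V_n+\beta\ln B)^2.$$
This proves (11) and completes the proof of Theorem 2. ∎

### 4.5 BINARY REWARDS

Return to the original units, with $\sigma=1/2$, and fix $n$ and $\delta$. After a shift, the Gaussian instances used above have means $\frac12+O_n(\epsilon)$.

Take an algorithm for Bernoulli arms that uses $l=O(\epsilon^{-2})$ pulls. Fix $\eta>0$ and feed it each arm's rewards in blocks of size $b=\lceil\eta/\epsilon^2\rceil$. To produce a block, sum $b$ Gaussian rewards, round to the nearest integer in $[0,b]$, and output a uniformly random binary string with that many ones.

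By the local limit theorem, each block is within $o(1)$ of a Bernoulli block in total variation as $\epsilon\to0$, uniformly over these instances. At most $n+l/b=O(1)$ blocks are used. We obtain a Gaussian algorithm with at most $l+nb$ pulls and error $\delta+o(1)$ on these instances. Letting $\epsilon\to0$ and then $\eta\to0$ transfers both lower bounds to Bernoulli arms.

## 5 NUMERICAL RESULTS

Table 1 evaluates the formulas of Theorem 2. No simulation is involved.

**Table 1:** Pulls as $\delta\to0$, in units of $2\sigma^2L/\epsilon^2$

| $n$ | Expected pulls, $(1+q)^2$ | Lower bound $V_n^2$ | Algorithm 1, $U_n^2$ | Uniform, $2n$ |
|---|---|---|---|---|
| 5 | 9 | 10 | 10 | 10 |
| 10 | 16 | 19.47 | 19.93 | 20 |
| 20 | 28.72 | 36.76 | 38.06 | 40 |
| 100 | 119.90 | 154.51 | 157.87 | 200 |
| 1000 | 1063.2 | 1245.1 | 1251.3 | 2000 |

The two bounds coincide for $n\le5$, so uniform sampling is optimal there as $\delta\to0$. This differs from exact best-arm identification, where it is dominated from three arms on [Imbens et al., 2025].

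For $n\ge9$ we have $U_n^2<2n$. Indeed, by Cauchy–Schwarz the schedule of Algorithm 1 minimises the product of total time and proxy, uniquely up to scale. The constant schedule has product $2n$, and ours is not constant when $n\ge9$.

Finally, $V_n>1+q$ for every $n\ge3$. For $n\ge6$ this follows from $\beta^2(q+2)^2=(q+1)^2+2/q$. So from three arms on, a limit on the pulls of every run costs strictly more than a limit on their expectation.

## 6 CONCLUSIONS & FUTURE WORK

The $O(n)$ guarantee for finding an $\epsilon$-optimal arm sharpens to $\kappa=n+2\sqrt n\,\Phi+O(\sqrt{n\ln n})$, with matching upper and lower bounds for every $\delta\le1/2$. When $L=n^\alpha$, the coefficient of $\sqrt n\ln n$ is $0$ for $\alpha\le\frac12$, is $2\alpha-1$ for $\frac12\le\alpha\le1$, and is $1$ for $\alpha\ge1$.

Two questions remain open. For $n\ge6$, the constant as $\delta\to0$ is located only within $[V_n^2,U_n^2]$. For $L\le\sqrt n$, we bound $\kappa-n$ by $O(\sqrt{n\ln n})$ but do not identify its order.

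## References

- Audibert, J.-Y., Bubeck, S., & Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.* 25.
- Degenne, R., & Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Even-Dar, E., Mannor, S., & Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
- Garivier, A., & Kaufmann, E. (2021). Nonasymptotic sequential tests for overlapping hypotheses applied to near-optimal arm identification in bandit models. *Sequential Analysis* 40.
- Gong, X.-Y., & Sellke, M. (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
- Grossman, O., & Moshkovitz, D. (2016). Amplification and derandomization without slowdown. *FOCS*.
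- Hassidim, A., Kupfer, R., & Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.
- Imbens, G., Qin, C., & Wager, S. (2025). Admissibility of completely randomized trials: a large-deviation approach. arXiv:2506.05329.
- Katz-Samuels, J., & Jamieson, K. (2020). The true sample complexity of identifying good arms. *AISTATS*.
- Kaufmann, E., Cappé, O., & Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.
- Khair, M., & Komiyama, J. (2026). Rethinking successive rejects algorithms. arXiv:2610.22051.
- Komiyama, J., Tsuchiya, T., & Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Li, Z., Fan, W., & Hong, L. J. (2024). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. *Management Science* 71.
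- Mannor, S., & Tsitsiklis, J. N. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR* 5.
- Narayanan B, A., & Ravindran, B. (2012). Fractional moments on bandit problems. arXiv:1202.3750.
- Zhao, Y., Stephens, C., Szepesvári, C., & Jun, K.-S. (2023). Revisiting simple regret: fast rates for returning a good arm. *ICML*.
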